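\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Long-horizon ensemble input design when the prior contains unstable systems}
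\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-horizon behavior of input design with a bounded input and a state penalty averaged over the prior. The system is linear, single-input, and affine in a Gaussian or truncated Gaussian parameter. The nominal model is stable and controllable, and information is evaluated at stable parameters. Under a transversality condition on the poles, a frequency $\omega$ can be excited only during the last $\kappa(\omega)T$ units of time, where $\kappa$ is the normal derivative of a harmonic function vanishing on the poles of the ensemble. This gives the exact limit of the optimal value per unit time. When the unstable poles fill the positive axis up to a bounded set and satisfy a tail condition, the same law holds on a sublinear scale, which is $\log T$ for one Gaussian diagonal entry. For a fully Gaussian state matrix of size at least two and a fixed input vector, the value stays bounded. For a first order system with a Gaussian pole, observed in white noise under a polynomial budget on the penalty, the least Bayes risk has order $1/\log T$, even when feedback is allowed.
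\end{abstract}
\end{frontmatter}

\section{Introduction}

For a stable linear system, a long identification experiment is designed in the frequency domain. Information accumulates linearly with the duration $T$, and the input is selected by optimizing its spectrum (\cite{Mehra}). The best spectrum depends on the unknown parameter. Robust designs (\cite{Rojas}) and adaptive designs (\cite{GHH}) address this dependence within classes of stable models.

\cite{SS} proposed an approach through ensemble control. The input is bounded, and the objective is an information reward minus a state penalty averaged over a Gaussian prior. Extending work of \cite{BK} and \cite{Sca}, they prove a maximum principle that covers state and input matrices affine in the parameter. Risk-averse versions are treated by \cite{ScaSur}. These results characterize optimal inputs on a fixed horizon. They leave open how much information the resulting experiment delivers, and how it compares with an adaptive one.

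The frequency domain theory does not answer these questions, because a Gaussian prior on the state matrix typically gives positive mass to unstable systems. One input must then hold a continuum of unstable modes in check while it excites the stable ones. The closest long-horizon results known to us are the averaged turnpike theorems of \cite{HLeZ} and \cite{HLaZ}. They assume stabilizability and detectability conditions for the ensemble, and conclude that optimal inputs are nearly stationary. Limits of bounded experiments on unstable scalar plants are studied by \cite{PD}, for worst-case noise and a stabilization objective.

In this paper, we compute the long-horizon limit for single-input affine families with a stable controllable nominal model and a reward evaluated at stable parameters. No stabilizability of the ensemble is required. Under a transversality condition, each frequency is available only on a terminal time window, whose length solves a Dirichlet problem in the complement of the poles. The optimal value is the integral over time of the stationary problems restricted to the available frequencies (Theorem~\ref{T:main}). If a real pole escapes to infinity, the windows have sublinear length, and we find it exactly. For the oscillator of \cite{SS}, the length is of order $T$ for a Gaussian gain, $T^{2/3}$ for a Gaussian stiffness and $\log T$ for a Gaussian damping. The value is bounded if the whole state matrix is Gaussian (Theorem~\ref{T:full}). For a first order system, feedback from noisy measurements does not improve the logarithmic order (Theorem~\ref{T:adaptive}).

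Several tools come from approximation theory, whose role in ensemble controllability is known (\cite{HS}). The appearance of a normal derivative parallels the asymptotics of Christoffel functions (\cite{Totik}), and logarithms also occur for the borderline Freud weight (\cite{KM}). Our weights are superpositions in the manner of \cite{BR}. Our inputs are obtained by the $\bar\partial$ correction of peak functions that is standard for Bergman kernels; see, e.g., \cite{Berman}.

\section{Input design problem}

\subsection{Setting}

Let $\Theta\subset\R^p$ be closed and convex with nonempty interior, possibly $\Theta=\R^p$. The prior $\mu$ is a nondegenerate Gaussian law conditioned on $\Theta$. With $A^\theta\in\R^{n\times n}$ and $B^\theta\in\R^n$ affine in $\theta$, consider
\begin{equation}\label{E:sys}
\dot x^\theta=A^\theta x^\theta+B^\theta u,\qquad x^\theta(0)=0,
\end{equation}
for $u$ in $\U_T=L^\infty([0,T],[-1,1])$. The following assumption is in force throughout.

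\begin{assumption}\label{A:nominal}
For some $\bar\theta\in\Theta$, the matrix $A^{\bar\theta}$ is Hurwitz and the pair $(A^{\bar\theta},B^{\bar\theta})$ is controllable.
\end{assumption}

Fix $\alpha>0$, a real periodic trigonometric polynomial $\psi$, and the impulse response $g$ of a stable, strictly proper, finite-dimensional filter with vector output. The penalty, the reward and the value are
\begin{align*}
Q_T(u)&=\E_\mu\int_0^T|x^\theta(t)|^2\diff t,\\
\Rew_T(u)&=\int_0^T\big(\psi(T-t)u(t)+|(g*u)(t)|^2\big)\diff t,\\
V_T&=\sup_{u\in\U_T}\big(\Rew_T(u)-\alpha Q_T(u)\big).
\end{align*}

\begin{remark}
For $g=0$ and constant $\psi$, this is the reward of \cite{SS} for a stable nominal system, up to normalization and a bounded term. For $\psi=0$, let $g$ be the $\theta$-gradient of the output impulse response at a stable parameter. Then $\Rew_T$ is the trace of the Fisher information at that parameter, for an output measured in unit white noise.
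\end{remark}

\textit{Notation.} We write $z=\xi+i\eta$, and $\CC_\pm=\{\pm\xi>0\}$. Discs are denoted by $\DD(z,r)$. We take $T\ge3$. Constants $C$ may change from line to line and do not depend on $T$ or $u$. The \emph{reversed input} is $v(\tau)=u(T-\tau)$, extended by zero outside $[0,T]$. We set $(g\star v)(\tau)=\int g(t)v(\tau+t)\diff t$. The spectrum of a bounded function is the support of its distributional Fourier transform.

\subsection{The stationary problem}

Let $\Pi_0=\bigcup_{\theta\in\Theta}\spec A^\theta$ be the set of poles, and let $\Pi$ be its closure. By Cramer's rule,
\begin{equation}\label{E:res}
\|(z-A)^{-1}\|\le C\,\frac{(1+|z|+\|A\|)^{n-1}}{\dist(z,\spec A)^{n}}.
\end{equation}
Hence $w(\omega)=\E_\mu|(i\omega-A^\theta)^{-1}B^\theta|^2$ is finite when $i\omega\notin\Pi$. Let $\hat g(\omega)=\int_0^\infty g(t)e^{-i\omega t}\diff t$. A real trigonometric polynomial $f=\sum_k c_ke^{-i\omega_k\tau}$ with distinct frequencies and $i\omega_k\notin\Pi$ has the stationary payoff
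\[
\Gamma(f)=\mathrm{mean}(\psi f)+\sum_k\big(|\hat g(\omega_k)|^2-\alpha w(\omega_k)\big)|c_k|^2.
\]
For a symmetric set $S$ of such frequencies, define
\[
\Lambda(S)=\sup\{\Gamma(f):\ |f|\le1,\ \text{all }\omega_k\in S\}\ge0.
\]
This is the amplitude-constrained frequency domain design problem, restricted to $S$.

\subsection{Potential theory point of view}

Let $\lambda(\theta)$ be the largest real part of an eigenvalue of $A^\theta$. When $\lambda(\theta)$ is itself an eigenvalue, let $b(\theta)$ be the maximum of $|eB^\theta|$ over its unit left eigenvectors $e$. The next assumption is used only for the sublinear scale.

\begin{assumption}\label{A:escape}
We have $[0,\infty)\subset\Pi$, and $(\Pi\cap\CC_+)\setminus\R$ is bounded. There are $c>0$ and $\beta\ge2$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\E_\mu\exp(2c'\lambda(\theta)_+^\beta)<\infty$ for every $c'<c$;
\item for every $c'>c$, the image of $b(\theta)^2(1+|\theta|)^{-2}\diff\mu$ under $\lambda(\cdot)$ dominates $e^{-2c'\lambda^\beta}\diff\lambda$ on some half-line $[a,\infty)$, $a\ge1$.
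\end{enumerate}
\end{assumption}

Under this assumption, set
\[
\gamma=c\Big/\!\int_0^{\pi/2}\sin^\beta t\diff t,\qquad R(\tau)=(\tau/\gamma)^{1/(\beta-1)}.
\]
We consider two regimes, each with a time scale $\ell_T$ and a function $h$.
\begin{enumerate}[label=(\Roman*)]
\item For any family, $\ell_T=T$ and $h(z)=\xi_+$.
\item Under Assumption~\ref{A:escape}, $\ell_T=\int_1^T\diff\tau/R(\tau)$ and $h(z)=\xi_+|\eta|$.
\end{enumerate}
In regime (II), $\ell_T=\gamma\log T$ if $\beta=2$, and $\ell_T$ has order $T^{(\beta-2)/(\beta-1)}$ otherwise.

Let $D=\CC_+\setminus\Pi$, with harmonic measure $\varpi_z$. Define
\begin{equation}\label{E:M}
M(z)=h(z)-\int_{\partial D}h\diff\varpi_z\quad(z\in D),
\end{equation}
and $M=0$ outside $D$. Since $h$ is nonnegative and harmonic in $D$, we have $0\le M\le h$. Following an eigenvalue along the segment $[\theta,\bar\theta]$ joins any pole to $\CC_-$ within $\Pi_0$. Thus $\Pi_0\cup\CC_-$ is path connected, and $D$ is regular for the Dirichlet problem. It follows that $M$ is continuous and subharmonic on $\CC$, and harmonic in $D$.

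\begin{assumption}\label{A:trans}
If $i\omega\in\Pi$, then $M(z)/\xi\to0$ as $z\to i\omega$ in $\CC_+$.
\end{assumption}

\begin{remark}
This holds whenever $\Pi$ contains a $C^1$ arc that leaves $i\omega$ into $\CC_+$ transversally to the imaginary axis. Indeed, on each side of the arc, use polar coordinates $(r,\phi)$ at $i\omega$, with $\phi$ measured from the axis. The maximum principle and $M\le C\xi$ give $M\le Cr^\nu\sin(\nu\phi)$ for some $\nu>1$.
\end{remark}

By Assumption~\ref{A:trans} on $\Pi$ and Schwarz reflection elsewhere,
\begin{equation}\label{E:kappa}
\kappa(\omega)=\lim_{\CC_+\ni z\to i\omega}\frac{M(z)}{\xi}
\end{equation}
exists for every $\omega$. It is therefore continuous. It is even and nonnegative, and $\kappa\le1$ in regime (I).

\section{Ensemble design on long horizons}

\subsection{Statement of the limit theorem}

\begin{theorem}\label{T:main}
In either regime, let Assumptions~\ref{A:nominal} and~\ref{A:trans} hold.
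\begin{enumerate}[label=(\roman*)]
\item Let $u_T\in\U_T$ satisfy $\log(2+Q_T(u_T))=o(\ell_T)$, with reversed inputs $v_T$. If $\tau_T/\ell_T\to s>0$, then every weak-$*$ limit point of $v_T(\tau_T+\cdot)$ in $L^\infty(\R)$ has its spectrum in $\{\kappa\ge s\}$.
\item If $\kappa(\omega)>0$, there are $u_T\in\U_T$ with $Q_T(u_T)=O(\ell_T)$ and
\[
\big\|v_T-\one_{[0,\kappa(\omega)\ell_T]}\cos(\omega\,\cdot)\big\|_{L^2}^2=o(\ell_T).
\]
\item The optimal value satisfies
\begin{equation}\label{E:limit}
\lim_{T\to\infty}\frac{V_T}{\ell_T}=\int_0^\infty\Lambda(\{\kappa>s\})\diff s<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

If $\Pi\subset\CC_-$, then $\kappa\equiv1$ and we recover the stationary rate $\Lambda(\R)$. In regime (I), $\kappa$ depends on the prior only through its support, however small the probability of instability. The limit \eqref{E:limit} is positive exactly when some $\omega$ with $\kappa(\omega)>0$ is a frequency of $\psi$ or satisfies $|\hat g(\omega)|^2>\alpha w(\omega)$.

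We first check that regime (II) includes the case of one Gaussian diagonal entry.

\begin{proposition}\label{P:rank}
Let $\Theta=\R$, let $\mu$ have variance $\varsigma^2$, and let $A^\theta=A_0+\theta A_1$ with $A_1$ of rank one and $\Tr A_1\ne0$. Then Assumption~\ref{A:escape} holds with $\beta=2$, and
\[
\ell_T=\frac{\log T}{\pi\varsigma^2(\Tr A_1)^2}.
\]
\end{proposition}
\begin{pf}
We have $\det(z-A^\theta)=P_0(z)-\theta P_1(z)$, where $P_1$ has degree $n-1$ and leading coefficient $\Tr A_1$. Every real $z$ with $P_1(z)\ne0$ is a pole, so $\R\subset\Pi$. As $|\theta|\to\infty$, $n-1$ eigenvalues tend to the zeros of $P_1$. The last one, $\lambda$, is real and satisfies $\theta=P_0(\lambda)/P_1(\lambda)\sim\lambda/\Tr A_1$. So the nonreal poles are bounded, and the density of $\lambda(\theta)$ at $+\infty$ is $\exp(-(2c+o(1))\lambda^2)$ with $c=(2\varsigma\Tr A_1)^{-2}$. Controllability fails for finitely many $\theta$ only. The semialgebraic function $b$ is therefore positive when $\lambda(\theta)$ is large, hence bounded below by a power of $1/|\theta|$. This gives (a) and (b), and $\gamma=4c/\pi$.
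\end{pf}

The proof of Theorem~\ref{T:main} rests on the entire function
\[
F(z)=\int_0^Te^{z\tau}v(\tau)\diff\tau,
\]
for which $x^\theta(T)=F(A^\theta)B^\theta$. We show that a small penalty forces $\log|F|\le\ell_T(M+o(1))$, and then construct inputs that use all the room left by this bound.

\subsection{Inputs with a small penalty}

Write $Q=Q_T(u)$. Since $|v|\le1$,
\begin{equation}\label{E:trivial}
|F(z)|\le Te^{T\xi_+},\qquad |F(z)|\le1/|\xi|\ \text{ on }\CC_-.
\end{equation}
The identity $x(T)=\int_{T-1}^T\big(x+(t-T+1)\dot x\big)\diff t$ gives
\begin{equation}\label{E:terminal}
\E_\mu\big[(1+|\theta|)^{-2}|F(A^\theta)B^\theta|^2\big]\le C(1+Q).
\end{equation}
In regime (II), testing against left eigenvectors yields, for each $c'>c$,
\begin{equation}\label{E:real}
\int_a^\infty|F(\lambda)|^2e^{-2c'\lambda^\beta}\diff\lambda\le C(1+Q).
\end{equation}

\begin{lemma}\label{L:nik}
Let $\Delta\subset\R^p$ be a convex body within distance $\rho$ of $\theta_0$. Let $G$ be entire, with $|G|\le e^N$ on the complex ball of radius $3\rho$ about $\theta_0$, and $N\ge1$. Then
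\[
\sup_\Delta|G|\le CN^p\big(1+\|G\|_{L^2(\Delta)}\big),
\]
where $C$ depends only on $\Delta$ up to translation.
\end{lemma}
\begin{pf}
By Cauchy's estimates, the Taylor polynomial $P$ of degree $\lceil N\rceil$ is within $1$ of $G$ on $\Delta$. Apply Nikolskii's inequality $\sup_\Delta|P|\le C\lceil N\rceil^p\|P\|_{L^2(\Delta)}$.
\end{pf}

\begin{lemma}\label{L:growth}
There is an absolute constant $C_0\ge1$ such that, for $u\in\U_T$, $a\ge1$ and $r\ge C_0a$,
\begin{equation}\label{E:quad}
\log|F(z)|\le L(r^2+|z|^2)\qquad(z\in\CC),
\end{equation}
with
\[
L=C_0\log T+C_0\int_a^\infty\log^+|F(\lambda)|\,\frac{\lambda\diff\lambda}{r^4+\lambda^4}.
\]
\end{lemma}
\begin{pf}
As $F$ has exponential type, the Poisson inequality holds in both quadrants of $\CC_+$. With \eqref{E:trivial}, it gives, off the positive axis,
\[
\log^+|F(z)|\le\log T+\int_0^\infty\frac{4\lambda\xi_+|\eta|\log^+|F(\lambda)|}{\pi|\lambda^2-z^2|^2}\diff\lambda.
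\]
The angular integral of the kernel over a quarter of the circle $|z|=t$ is $\frac1{\pi\lambda}\log\big|\frac{\lambda^2+t^2}{\lambda^2-t^2}\big|$. Its mean over $t\in[2\rho,3\rho]$ is at most $C\rho^2\lambda/(\rho^4+\lambda^4)$. By subharmonicity, $m(\rho)=\max_{|z|\le\rho}\log^+|F|$ is at most three times the mean of $\log^+|F|$ on each of these circles. Hence
\[
m(\rho)\le C\log T+C\rho^2\int_0^\infty\log^+|F(\lambda)|\,\frac{\lambda\diff\lambda}{\rho^4+\lambda^4}.
\]
If $\rho\ge C_0a$, the interval $[0,a]$ contributes at most $Ca^2\rho^{-2}m(\rho)\le m(\rho)/2$. Take $\rho=\max(r,|z|)$.
\end{pf}

The bound \eqref{E:quad} makes the early part of the experiment uninformative.

\begin{lemma}\label{L:tail}
Let $u\in\U_T$ satisfy \eqref{E:quad} with some $L,r\ge1$. Then, for $\tau\ge CLr$,
\[
\Big|\int_\tau^\infty\psi v\Big|+\int_\tau^\infty|g\star v|^2\le\frac{CL^2}{\tau},
\]
and $\Rew_T(u)\le CLr$. Here $C$ depends only on $\psi$ and $g$.
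\end{lemma}
\begin{pf}
We first show, allowing complex $v$ with $|v|\le1$, that
\begin{equation}\label{E:prim}
\Big|\int_\tau^\infty v\Big|\le CL/\tau\qquad(\tau\ge8Lr).
\end{equation}
Fix a Schwartz probability density $k_0$ with spectrum in $[-1,1]$. Put $\Omega=\tau/(8L)\ge r$, and let $k$ be the probability density proportional to $\Omega k_0(\Omega t)e^{-t^2/(12L)}$. The normalizing integral is bounded below, so $\int|t|k\le C/\Omega$. Thus $|\int_\tau^\infty(v-k*v)|\le C/\Omega$.

Write $\Omega k_0(\Omega t)$ as a Fourier integral over $[-\Omega,\Omega]$. Then $K(z)=\int e^{zt}k(t)\diff t$ satisfies
\[
|K(z)|\le C\Omega\sqrt L\exp\big(3L\xi^2-3L(|\eta|-\Omega)_+^2\big).
\]
Invert the transform $FK$ of $k*v$ on the line $\xi=\Omega$, using $\eta^2\le2\Omega^2+2(|\eta|-\Omega)_+^2$. This gives $|k*v(t)|\le C\Omega^2\sqrt L\,e^{7L\Omega^2-\Omega t}$. The integral of this bound over $t\ge\tau$ is $C\Omega\sqrt Le^{-L\Omega^2}\le C/\Omega$, which proves \eqref{E:prim}.

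For a frequency $\omega$ of $\psi$, the function $ve^{i\omega\tau}$ has transform $F(z+i\omega)$. It satisfies \eqref{E:quad} with $(2L,Cr)$ in place of $(L,r)$, so $|\int_\tau^\infty\psi v|\le CL/\tau$. Integration by parts and \eqref{E:prim} give $|g\star v(\tau)|\le CL/\tau$. The first claim follows. The second follows because the integrand of the reward is bounded.
\end{pf}

\begin{corollary}\label{C:order}
In regime (II), every $u\in\U_T$ satisfies \eqref{E:quad} with a fixed $r$ and $L=C(\ell_T+\log(2+Q))$. In particular, $\Rew_T(u)\le C(\ell_T+\log(2+Q))$.
\end{corollary}
\begin{pf}
By \eqref{E:real}, Jensen's inequality and \eqref{E:trivial}, for $j\ge a$,
\[
\int_j^{j+1}\log^+|F|\le C\min(j^\beta,Tj)+C\log(2+Q).
\]
Both $\sum_{j\ge1} j^{-3}\min(j^\beta,Tj)$ and $\log T$ are $O(\ell_T)$. Apply Lemmas~\ref{L:growth} and~\ref{L:tail}.
\end{pf}

For the exact constant in regime (II) we need comparison functions. Let $m_R(z)=\re\sqrt{z^2-R^2}\ge0$ on $\CC_+$, and $m_R=0$ elsewhere. This function is continuous, harmonic in $\CC_+\setminus[0,R]$, and zero on $[0,R]$. Moreover,
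\[
\xi-R\le m_R\le\min(\xi_+,|z|^2/R),
\]
and $Rm_R\to\xi_+|\eta|$ locally uniformly as $R\to\infty$. For $\rho>0$, put $\varphi_{T,\rho}=\int_0^Tm_{R(\tau)/\rho}\diff\tau$. Then $\varphi_{T,\rho}/\ell_T\to\rho h$ locally uniformly. For $\lambda\ge0$,
\begin{equation}\label{E:field}
\begin{aligned}
\varphi_{T,\rho}(\lambda)&\le\gamma\rho^{\beta-1}\int_0^\lambda\sqrt{\lambda^2-R^2}\diff(R^{\beta-1})\\
&=\rho^{\beta-1}c\lambda^\beta,
\end{aligned}
\end{equation}
with equality when $\lambda\le R(T)/\rho$.

\begin{proposition}\label{P:env}
In either regime, if $\log(2+Q_T(u_T))=o(\ell_T)$, then $\log|F_T|\le\ell_T(M+o(1))$ locally uniformly on $\CC$.
\end{proposition}
\begin{pf}
The subharmonic functions $\ell_T^{-1}\log^+|F_T|$ are locally uniformly bounded, by \eqref{E:trivial} or Corollary~\ref{C:order}. Along any sequence $T\to\infty$, let $U_0$ be their upper limit and $U$ its upper semicontinuous regularization. Then $U$ is subharmonic and equals $U_0$ outside a polar set. By Hartogs' lemma, it suffices to prove $U\le M$. See \cite[Section 3.4]{Ransford} for these facts.

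\emph{Step 1: $U=0$ outside $D$.} By \eqref{E:trivial}, $U=0$ on $\CC_-$. By Cauchy's formula, $\theta\mapsto F_T(A^\theta)B^\theta$ is $e^{O(\ell_T)}$ on bounded subsets of $\CC^p$. Lemma~\ref{L:nik} and \eqref{E:terminal} show that it is at most $e^{o(\ell_T)}$ at every $\theta\in\Theta$. If $(A^\theta,B^\theta)$ is controllable, no left eigenvector annihilates $B^\theta$, so $U_0=0$ on $\spec A^\theta$.

A segment $[\theta,\bar\theta]$ contains finitely many uncontrollable parameters. Hence every pole is joined to $\CC_-$ by a path on which $U=0$ outside a polar set. A connected set with more than one point is non-thin at each point of its closure \cite[Section 3.8]{Ransford}, and removing a polar set preserves non-thinness. So $U$ vanishes on the connected set $\Pi_0\cup\CC_-$, and then on its closure.

\emph{Step 2: $U\le h$.} In regime (I) this is \eqref{E:trivial}. In regime (II), fix $\rho>1$ and $c<c'<\rho^{\beta-1}c$. For $\lambda\ge a+1$, Lemma~\ref{L:nik} on $[\lambda-1,\lambda]$ and \eqref{E:real} give
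\[
|F_T(\lambda)|\le CT\lambda\,(1+Q)^{1/2}e^{c'\lambda^\beta}.
\]
Use Corollary~\ref{C:order} on $[0,a+1]$, and the equality case of \eqref{E:field}. We obtain $\log|F_T|-\varphi_{T,\rho}\le C\ell_T$ on the boundary of $\CC_+\setminus[0,R(T)/\rho]$. The left side is subharmonic and bounded above in that domain, so the inequality holds throughout. Thus $U\le C+\rho h$. In each quadrant of $\CC_+$, the function $U-\rho h$ is now subharmonic and bounded above, and it vanishes on the boundary by Step 1. Hence $U\le\rho h$. Let $\rho\downarrow1$.

\emph{Step 3.} The function $h-U$ is nonnegative and superharmonic in $D$, with boundary values $h$. It therefore dominates $\int h\diff\varpi_z$, which means $U\le M$.
\end{pf}

\begin{pf}(Proof of Theorem~\ref{T:main}(i).)
Let $\kappa(\omega)<s$ and write $\ell=\ell_T$. Choose $d,\delta>0$ such that $M(z)\le(s-d)\xi_+$ for $|\xi|,|\eta-\omega|\le2\delta$. Choose $0<\varepsilon<\min(d,\delta)$ with $\varepsilon^2+s\varepsilon<\delta^2$. For $|\omega'-\omega|\le\delta$,
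\begin{multline}\label{E:gabor}
\int e^{i\omega't-t^2/(4\ell)}v_T(\tau_T+t)\diff t\\
=\frac1i\sqrt{\frac\ell\pi}\int_{i\R}e^{\ell\zeta^2-(\zeta+i\omega')\tau_T}F_T(\zeta+i\omega')\diff\zeta.
\end{multline}
Move the contour to $\re\zeta=\varepsilon$ for $|\im\zeta|\le\delta$ and to $\re\zeta=-\varepsilon$ for $|\im\zeta|\ge\delta$. Join the pieces by horizontal segments. By Proposition~\ref{P:env}, the integrand is at most $e^{\ell(\varepsilon^2-d\varepsilon+o(1))}$ on the middle piece. On the other pieces it is at most $e^{\ell(\varepsilon^2+s\varepsilon-|\im\zeta|^2+o(1))}$, where we use \eqref{E:trivial} on the two half-lines. So \eqref{E:gabor} tends to zero uniformly in $\omega'$.

Integrate against a smooth function of $\omega'$ supported in $(\omega-\delta,\omega+\delta)$. Its Fourier transform is integrable, so the Gaussian factor disappears in the limit. Thus the Fourier transform of any weak-$*$ limit point vanishes near $\omega$.
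\end{pf}

\subsection{Construction of inputs}

\begin{lemma}\label{L:weight}
Let $0<\rho<1$. Set $q=0$ in regime (I) and $q(z)=\rho^{\beta-1}c\,\xi_+^\beta$ in regime (II). For large $T$, there are continuous subharmonic functions $\varphi_T$ on $\CC$ such that
\[
0\le\varphi_T\le\min\big((T-1)\xi_+,\ C\ell_T(1+|z|^2)\big),
\]
$\varphi_T\le q$ on $\Pi$, and $\varphi_T/\ell_T\to\rho M$ locally uniformly.
\end{lemma}
\begin{pf}
In regime (I), take $\varphi_T=\rho(T-1)M$. In regime (II), let $\DD(0,R_0)$ contain $(\Pi\cap\CC_+)\setminus\R$. For $R>R_0$, define $M_R$ by \eqref{E:M} with $\xi_+$ in place of $h$ and $\Pi\cap\{|z|\le R\}$ in place of $\Pi$. It is continuous, subharmonic and nonincreasing in $R$. The maximum principle for bounded harmonic functions gives
\[
0\le m_R-M_R\le R_0^2/R,\qquad 0\le h-M\le R_0^2.
\]
Fix $t>0$ and let $R\to\infty$. On $\DD(0,t)$, the function $|RM_R-M|$ is subharmonic, at most $R_0^2+o(1)$, and zero for $\xi\le0$. It is therefore at most $C(R_0^2+o(1))|z|/t$. Since $t$ is arbitrary, $RM_R\to M$ locally uniformly.

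Take $\varphi_T=\int_{\tau_0}^{T-1}M_{R(\tau)/\rho}\diff\tau$, where $\tau_0\ge1$ and $R(\tau_0)>R_0$. This function vanishes at the nonreal points of $\Pi$. The remaining bounds follow from $M_R\le m_R$ and \eqref{E:field}.
\end{pf}

We use two classical estimates. The first is H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander}. If $\varphi$ is subharmonic on $\CC$ and the right side below is finite, then $\bar\partial H=\Psi$ has a solution with
\[
\int_\CC\frac{|H|^2e^{-2\varphi}}{(1+|z|^2)^2}\le\int_\CC|\Psi|^2e^{-2\varphi}.
\]
The second is the Beurling--Nevanlinna estimate \cite[Section 4.5]{Ransford}. Let $\varphi\le K$ be subharmonic on $\DD(z_0,1)$, with $K\ge0$, and let $\varphi\le0$ on a path from $z_0$ to the boundary circle. Then $\varphi(z)\le2K|z-z_0|^{1/2}$.

\begin{proposition}\label{P:packet}
Let $0<s_1<s_2<\kappa(\omega)$, $\ell=\ell_T$, and
\[
v^0(\tau)=\frac{e^{-i\omega\tau}}{\sqrt{4\pi\ell}}\int_{s_1\ell}^{s_2\ell}e^{-(\tau-t)^2/(4\ell)}\diff t.
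\]
There are $\delta',N>0$ and $Z\in L^2(\mu)$ such that, for large $T$, some smooth complex reversed input $v$ supported in $[0,T]$ has the following properties. The difference $v-v^0$ and its Fourier transform are $O(e^{-\delta'\ell})$ in $L^2\cap L^\infty$. The response $X^\theta(\tau)=x^\theta(T-\tau)$, extended by zero outside $[0,T]$, satisfies
\begin{multline}\label{E:state}
\big\|X^\theta-v^0(i\omega-A^\theta)^{-1}B^\theta\big\|_{L^2(\R)}\\
\le C(1+|\theta|)^N+e^{-\delta'\ell}Z(\theta)\qquad(\theta\in\Theta).
\end{multline}
\end{proposition}
\begin{pf}
\emph{Step 1: correction.} The transform of $v^0$ is
\[
F^0(z)=e^{\ell(z-i\omega)^2}\int_{s_1\ell}^{s_2\ell}e^{(z-i\omega)t}\diff t.
\]
Choose $\rho<1$ and $0<d\le s_1$ with $\rho\kappa(\omega)>s_2+d$, and take $\varphi_T$ from Lemma~\ref{L:weight}. Choose $0<\delta\le\min(1,d)/4$ such that $\DD(i\omega,5\delta)$ misses $\Pi$ and $\rho M\ge(s_2+d)\xi_+$ on this disc. Uniformly on $\DD(i\omega,2\delta)$,
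\begin{align*}
\log|F^0|-\varphi_T&\le\ell\big(\xi^2-(\eta-\omega)^2-d|\xi|+o(1)\big)\\
&\le\ell\big(-|z-i\omega|^2+o(1)\big).
\end{align*}
Let $\chi$ be a smooth cutoff supported in $\DD(i\omega,2\delta)$ and equal to $1$ on $\DD(i\omega,\delta)$. Let $\Phi$ be the transform of a function in $C_c^\infty(0,1)$, close enough to a Dirac mass that $\Phi$ has no zero on the support of $\chi$. For every $j$, we have $|\Phi(z)|\le C_j(1+|z|)^{-j}e^{\xi_+}$.

The function $\Psi=F^0\bar\partial\chi/\Phi$ satisfies $|\Psi|\le e^{\varphi_T-\delta^2\ell/2}$ for large $T$. Let $H$ be H\"ormander's solution for the weight $\varphi_T$, and put
\[
E=-\Phi H,\qquad F=\chi F^0+E.
\]
Then $F$ is entire. The Cauchy--Pompeiu formula, averaged over radii, gives
\[
|H(z)|\le Cr^{-1}\|H\|_{L^2(\DD(z,r))}+Cr\sup_{\DD(z,r)}|\Psi|.
\]
Hence, for $0<r\le1$ and every $j$,
\begin{equation}\label{E:err}
|E(z)|\le\frac{C_j\,e^{\xi_+-\delta^2\ell/2}}{r(1+|z|)^j}\sup_{\DD(z,r)}e^{\varphi_T}.
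\end{equation}
With $r=1$, we get $|F(z)|\le C_{j,T}(1+|z|)^{-j}e^{T\xi_+}$. By the Paley--Wiener theorem, $F$ is the transform of a smooth function $v$ supported in $[0,T]$.

\emph{Step 2: size of the correction.} For $z_0\in\Pi_0\cup i\R$, set $r(z_0)=\delta\ell^{-2}(1+|z_0|)^{-4}$. There is a path in $\Pi_0\cup\overline{\CC_-}$ from $z_0$ to the boundary of $\DD(z_0,1)$, along which $\varphi_T\le q(z_0+1)$. The Beurling--Nevanlinna estimate gives $\varphi_T\le q(z_0+1)+C$ on $\DD(z_0,4r(z_0))$. By \eqref{E:err}, on $\DD(z_0,3r(z_0))$,
\begin{equation}\label{E:near}
|E|\le\frac{C\ell^2e^{-\delta^2\ell/2}}{(1+|z_0|)^2}\,e^{q(z_0+1)+(\re z_0)_+}.
\end{equation}
Thus $F-F^0=(\chi-1)F^0+E$ is exponentially small in $L^1\cap L^\infty(i\R)$. This proves the assertions on $v-v^0$.

\emph{Step 3: the response.} Drop the index $\theta$. Integrating $-X'=AX+Bv$ against $e^{i\eta\tau}$, with $X(0)=F(A)B$, gives for almost every $\eta$
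\[
\int e^{i\eta\tau}X\diff\tau=(i\eta-A)^{-1}\big(F(i\eta)-F(A)\big)B.
\]
Near $\spec A$ we have $F=E$. The function on the left of \eqref{E:state} therefore has Fourier transform
\begin{equation}\label{E:split}
F^0(i\eta)\big[\chi(i\eta)(i\eta-A)^{-1}-(i\omega-A)^{-1}\big]B+E_\eta(A)B,
\end{equation}
where $E_\eta(\zeta)=(E(i\eta)-E(\zeta))/(i\eta-\zeta)$. By \eqref{E:res}, the bracket has norm at most $C(1+|\theta|)^{2n}|\eta-\omega|$. Also $|F^0(i\eta)|\le2e^{-\ell(\eta-\omega)^2}/|\eta-\omega|$. So the first term has $L^2$ norm at most $C(1+|\theta|)^{2n+1}$.

Let $r=\min_{z_0\in\spec A}r(z_0)$, so that $1/r\le C\ell^2(1+|\theta|)^4$. For $\dist(\zeta,\spec A)\le r$, estimate \eqref{E:near} gives
\[
|E_\eta(\zeta)|\le\frac{C(1+|\theta|)\ell^2e^{-\delta^2\ell/2}}{r(1+|\eta|)}\,e^{q(\lambda(\theta)+1)+\lambda(\theta)_+}.
\]
Here we use Cauchy's estimate for $E'$ if $|i\eta-\zeta|\le r$, and the triangle inequality otherwise. Compute $E_\eta(A)$ by Cauchy's formula on the boundary of the $r$-neighborhood of $\spec A$. By \eqref{E:res}, this costs a fixed power of $\ell(1+|\theta|)$. For suitable $N$ and large $T$, the second term of \eqref{E:split} thus has $L^2$ norm at most $e^{-\delta^2\ell/4}Z(\theta)$, with
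\[
Z(\theta)=(1+|\theta|)^Ne^{q(\lambda(\theta)+1)+\lambda(\theta)_+}.
\]
Finally, $e^{C|\theta|}$ is $\mu$-integrable for all $C$. This gives $Z\in L^2(\mu)$ in regime (I). In regime (II), use also H\"older's inequality, Assumption~\ref{A:escape}(a) and $\rho<1$.
\end{pf}

\subsection{The optimal value}

\begin{pf}(Proof of Theorem~\ref{T:main}(ii) and (iii).)
\emph{Lower bound.} Fix $\varepsilon>0$ and an integer $J$. For $1\le j\le J$, take a compact interval $I_j\subset((j-1)\varepsilon,j\varepsilon)$. Take also a real trigonometric polynomial $f_j$ with $\sup|f_j|<1$ and frequencies in $\{\kappa>j\varepsilon\}$. Apply Proposition~\ref{P:packet} on $I_j$ to each frequency of $f_j$. Combine the resulting inputs with the coefficients of $f_j$, sum over $j$, and take the real part.

The envelopes of the functions $v^0$ for the different $I_j$ are nonnegative and sum to at most $1$. So the input belongs to $\U_T$ for large $T$. Each envelope differs from $\one_{\ell I_j}$ by $O(\ell^{1/2})$ in $L^1$ and by $O(\ell^{1/4})$ in $L^2$. By \eqref{E:state}, the response is the sum of the steady responses to $f_j$ restricted to $\ell I_j$, up to $o(\sqrt\ell)$ in $L^2(\diff\mu\diff\tau)$. The same holds for $g\star v$. The Fourier bound on $v-v^0$ handles the term $\int\psi v$. Hence
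\[
\Rew_T-\alpha Q_T=\ell\sum_j|I_j|\,\Gamma(f_j)+o(\ell).
\]
Optimizing gives $\liminf V_T/\ell_T\ge\varepsilon\sum_{j\ge1}\Lambda(\{\kappa>j\varepsilon\})$. As $\varepsilon\to0$, this tends to the integral in \eqref{E:limit}, whose integrand is bounded and nonincreasing.

For (ii), use one interval increasing to $(0,\kappa(\omega))$ and $f=t\cos(\omega\,\cdot)$ with $t\uparrow1$. A diagonal choice gives the required inputs.

\emph{Upper bound.} Choose $u_T$ with payoff at least $\max(0,V_T-1)$. Then $\alpha Q_T\le\Rew_T\le CT$. In regime (II), Corollary~\ref{C:order} improves this to $C\ell_T$. Thus in both regimes $V_T=O(\ell_T)$, the integral in \eqref{E:limit} is finite, and (i) applies to $u_T$. For large $\bar s$, the reward collected beyond a reversed time $\tau\ge\bar s\ell_T/2$ is at most $C\ell_T/\bar s$. This follows from Lemma~\ref{L:tail} in regime (II) and is trivial in regime (I).

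The product $\prod_{i\le j}(\lambda_i+\lambda_j)$ over the eigenvalues of $A^\theta$ is a polynomial in $\theta$ that is nonzero at $\bar\theta$. So $A^\theta$ is hyperbolic for almost every $\theta$. Let $\Delta\subset\Theta$ be a compact set of hyperbolic parameters. For $\theta\in\Delta$, the bounded solution of $-X'=A^\theta X+B^\theta v$ on $\R$ is $G^\theta\star v$, where $G^\theta$ decays exponentially in both directions, uniformly on $\Delta$.

On $\tau\ge0$, the difference $X^\theta-G^\theta\star v$ is a decaying solution of the homogeneous equation. If $\zeta$ is its initial value, its $L^1$ norm is at most $C_\Delta|\zeta|$ and its squared $L^2$ norm is at least $|\zeta|^2/C_\Delta$. Since $|G^\theta\star v|\le C_\Delta$, expanding the square gives $\int_0^\infty|X^\theta|^2\ge\int_0^\infty|G^\theta\star v|^2-C_\Delta$. Therefore
\begin{equation}\label{E:local}
V_T\le C_\Delta+\int_0^\infty j_\Delta[v_T]\diff\tau,
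\end{equation}
where
\[
j_\Delta[v]=\psi v+|g\star v|^2-\alpha\int_\Delta|G^\theta\star v|^2\diff\mu\le C_1,
\]
and $C_1$ does not depend on $\Delta$.

Fix $\varepsilon>0$. We claim that there are $\Delta$ and a period $P$ of $\psi$ such that
\begin{equation}\label{E:cell}
\frac1P\int_0^Pj_\Delta[v]\le\Lambda(\{\kappa>s-\varepsilon\})+3\varepsilon
\end{equation}
for all $s\ge2\varepsilon$ and all real $v$ with $|v|\le1$ and spectrum in $\{\kappa\ge s\}$.

First choose $N$ so that the Fej\'er multiplier $(1-|\omega|/N)_+$ changes the mean reward of any periodic function bounded by $1$ by at most $\varepsilon$. This is possible because $\hat g$ vanishes at infinity. The multiplier preserves the bound $1$ and does not increase the stationary penalty. Next, by \eqref{E:res}, choose $\Delta$ so that $\Theta\setminus\Delta$ contributes at most $\varepsilon$ to $\alpha w$ on the compact set $\{|\omega|\le N,\ \kappa\ge\varepsilon\}$. Then choose $\delta\le1$ so that $|\kappa(\omega)-\kappa(\omega')|<\varepsilon$ for $|\omega|\le N$ and $|\omega-\omega'|\le\delta$.

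With $k_0$ as in Lemma~\ref{L:tail}, put
\[
\chi=\one_{[0,P]}*\delta k_0(\delta\,\cdot),\qquad f=\sum_{j\in\mathbb Z}(\chi v)(\cdot+jP).
\]
Then $f$ is $P$-periodic, $|f|\le1$, and its frequencies lie within $\delta$ of the spectrum of $v$. Also $\|f-v\|_{L^1(0,P)}\le C/\delta$. As the kernels decay exponentially, $\int_0^P|j_\Delta[f]-j_\Delta[v]|\le C_\Delta/\delta$, which is at most $\varepsilon P$ for large $P$. The Fej\'er mean of $f$ is admissible for $\Lambda(\{\kappa>s-\varepsilon\})$. Adding the three errors proves \eqref{E:cell}.

Let $\bar\jmath_T(s)$ be the mean of $j_\Delta[v_T]$ over the interval $[kP,(k+1)P)$ that contains $s\ell_T$. The left side of \eqref{E:cell} is sequentially weak-$*$ continuous in $v$. So (i) shows that $\limsup_T\bar\jmath_T(s)$ is bounded by the right side of \eqref{E:cell} for $s\ge2\varepsilon$. Apply the reverse Fatou lemma on $[0,\bar s]$ in \eqref{E:local}:
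\begin{multline*}
\limsup_{T\to\infty}\frac{V_T}{\ell_T}\le\int_0^\infty\Lambda(\{\kappa>s\})\diff s\\
+2\varepsilon C_1+3\varepsilon\bar s+C/\bar s.
\end{multline*}
Let $\varepsilon\to0$, then $\bar s\to\infty$.
\end{pf}

\section{Full uncertainty and adaptive designs}

\subsection{A fully Gaussian state matrix}

When the poles fill the plane, the available reward no longer grows with the horizon.

\begin{theorem}\label{T:full}
Let $n\ge2$, let $B\ne0$ be fixed, and let $A^\theta=\theta$ have a nondegenerate Gaussian law on $\R^{n\times n}$. Then, for all $T\ge3$ and $u\in\U_T$,
\[
\Rew_T(u)\le C\sqrt{\log(2+Q_T(u))}.
\]
In particular, $\sup_TV_T<\infty$.
\end{theorem}
\begin{pf}
Use an orthonormal basis whose first vector is $B/|B|$. Let $A_z$ have upper left block $\left(\begin{smallmatrix}\xi&-\eta\\ \eta&\xi\end{smallmatrix}\right)$ and zeros elsewhere. Testing against a left eigenvector gives $|F(z)|\le C|F(A_z)B|$.

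Let $L\ge1$ be the least number such that $\log|F|\le L(1+|z|^2)$ on $\CC$. It is finite by \eqref{E:trivial}. Apply Lemma~\ref{L:nik} to $A\mapsto F(A)B$ on the unit ball about $A_z$, with $N=CL(1+|z|^2)$. The prior density is at least $e^{-C(1+|z|^2)}$ on this ball. By \eqref{E:terminal},
\[
\log|F(z)|\le C\big(\log L+\log(2+Q)+|z|^2\big).
\]
Minimality gives $L\le C(\log L+\log(2+Q))$, so $L\le C\log(2+Q)$. Hence $\log|F(z)|\le C(\log(2+Q)+|z|^2)$, and Lemma~\ref{L:tail} concludes.
\end{pf}

\subsection{Adaptive designs for a first order system}

Let $\theta$ be a nondegenerate real Gaussian variable, let $\sigma>0$, and consider
\begin{equation}\label{E:scalar}
\dot x^\theta=\theta x^\theta+u,\quad x^\theta(0)=0,\quad \diff Y=x^\theta\diff t+\sigma\diff W,
\end{equation}
with $W$ a Brownian motion. An \emph{adaptive design} is a progressively measurable functional $u$ of $Y$ with values in $[-1,1]$. Girsanov's theorem defines the law $\PP_\theta$ of $Y$, with expectation $\E_\theta$. The penalty is $Q_T=\int\E_\theta\|x^\theta\|_{L^2(0,T)}^2\diff\mu$. The Bayes risk is the expected posterior variance, that is, the least value of $\int\E_\theta(\hat\theta-\theta)^2\diff\mu$ over estimators $\hat\theta$.

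\begin{theorem}\label{T:adaptive}
For system \eqref{E:scalar} and every $k>0$, there is $C$ such that the following holds for large $T$. Every adaptive design with $Q_T\le T^k$ has Bayes risk at least $1/(C\log T)$. Some open-loop input with $Q_T\le C\log T$ has Bayes risk at most $C/\log T$.
\end{theorem}
\begin{pf}
\emph{Lower bound.} For every real $\lambda$, the response $x^\lambda$ to the applied input is a functional of $Y$, and $x^\lambda(T)=F(\lambda)$. Put $N=1+\|x^{-1}\|_{L^2}^2\le1+T$, where $x^{-1}$ is the response for the parameter $-1$. Let $\theta,\theta'\in[-2,-1]$. The identity $x^\theta-x^{\theta'}=(\theta-\theta')\,e^{\theta\cdot}*x^{\theta'}$ gives
\begin{equation}\label{E:lip}
\|x^\theta-x^{\theta'}\|_{L^2}\le2|\theta-\theta'|\sqrt N.
\end{equation}

For $\lambda\ge1$, let $S$ be the first time at which $|x^\lambda|=2$, capped at $T$. Let $Z=e^{\lambda(T-S)}$. The input after $S$ changes $x^\lambda(T)$ by at most $Z$. Hence
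\[
|F(\lambda)|\le3Z,\qquad Z^2\le1+|F(\lambda)|^2.
\]
The difference $y=x^\lambda-x^{-1}$ satisfies $\dot y=\lambda y+(\lambda+1)x^{-1}$ and $|y(S)|\le3$. Multiplying by $y$ and integrating gives $\|y\|^2\le9/2+2\|y\|\sqrt N$ in $L^2(0,S)$. With \eqref{E:lip}, the relative entropy of $\PP_\theta$ with respect to $\PP_\lambda$, for the observations up to time $S$, is
\[
\frac1{2\sigma^2}\E_\theta\int_0^S|x^\theta-x^\lambda|^2\le C\,\E_\theta N.
\]
The variable $Z$ is known at time $S$. The Donsker--Varadhan inequality thus gives $\E_\theta\log Z^2\le C\E_\theta N+\log\E_\lambda Z^2$, and so
\[
\E_\theta\log^+|F(\lambda)|\le C\E_\theta N+\tfrac12\log\big(1+\E_\lambda|F(\lambda)|^2\big).
\]
The proof of \eqref{E:terminal} is pathwise. As in Corollary~\ref{C:order}, the integral of the last term over $[j,j+1]$ is therefore at most $C\min(j^2,Tj)+C\log T$.

Apply Lemma~\ref{L:growth} pathwise with $a=1$ and $r\ge C_0$. We obtain $\E_\theta L\le C\log T+Cr^{-2}\E_\theta N$, with $C$ independent of $r$. Lemma~\ref{L:tail} with $\psi=0$ and $g(t)=e^{-t}$ gives $N\le CrL$. Thus
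\[
\E_\theta N\le Cr\log T+Cr^{-1}\E_\theta N.
\]
For a large fixed $r$, this yields $\E_\theta N\le C\log T$.

By \eqref{E:lip}, the relative entropy between $\PP_\theta$ and $\PP_{\theta'}$ is at most $C|\theta-\theta'|^2\log T$. Take $\theta'=\theta+\varepsilon$, with $\varepsilon$ a small multiple of $(\log T)^{-1/2}$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. The mean square errors of any estimator at $\theta$ and $\theta'$ then sum to at least $\varepsilon^2/4$. Integrating over $\theta\in[-2,-3/2]$ gives the lower bound, because the prior density is bounded below on $[-2,-1]$.

\emph{Upper bound.} Proposition~\ref{P:rank} applies, with $\Pi=\R$ and $\kappa(\omega)=|\omega|$. Use the reversed input $\frac12\re v$, with $v$ from Proposition~\ref{P:packet} for $\omega=1$, $s_1=1/4$, $s_2=1/2$. Its penalty is $O(\ell)$. The response is $\frac12\re(\zeta v^0)$, with $\zeta=(i-\theta)^{-1}$, up to the error \eqref{E:state}.

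The Gram matrix of $\re v^0$ and $\im v^0$ on $[0,T]$ is $\frac\ell8\,\mathrm{Id}+o(\ell)$. Let $\hat\zeta$ be the least squares estimate of $\zeta$ from $Y$. Outside the event $Z(\theta)>e^{\delta'\ell}$, with $Z$ as in \eqref{E:state}, we have $|\hat\zeta-\zeta|\le\ell^{-1/2}\Xi$, where all moments of $\Xi$ are bounded uniformly in $T$.

Let $\hat\theta$ be $\re(-1/\hat\zeta)$, clipped to $[-\ell,\ell]$. If moreover $|\theta|\le\ell$ and $|\hat\zeta-\zeta|\le|\zeta|/2$, then $|\hat\theta-\theta|\le2(1+\theta^2)\ell^{-1/2}\Xi$. The excluded events have probability $O(\ell^{-j})$ for every $j$, and on them $|\hat\theta-\theta|\le\ell+|\theta|$. The risk is therefore $O(1/\ell)$.
\end{pf}

\section{The damped oscillator}

The example of \cite{SS} is
\[
A=\begin{pmatrix}0&1\\-k&-d\end{pmatrix},\qquad B=\begin{pmatrix}0\\ b_0\end{pmatrix},
\]
with nominal values $k=2$, $d=1/4$, $b_0=1$. We give one coefficient at a time a Gaussian prior of variance $\varsigma^2$. In each case $M$ is explicit and satisfies Assumption~\ref{A:trans}.

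\begin{itemize}
\item \emph{Gain $b_0$.} All poles are stable, so $\ell_T=T$ and $\kappa\equiv1$. This is the case computed numerically in that paper.

\item \emph{Stiffness $k$, truncated to $k\ge k_-$ with $k_-<0$.} The unstable poles fill $(0,\bar\lambda]$, where $\bar\lambda(\bar\lambda+d)=-k_-$. In regime (I), $M=m_{\bar\lambda}$, so
\[
\ell_T=T,\qquad\kappa(\omega)=\frac{|\omega|}{\sqrt{\omega^2+\bar\lambda^2}}.
\]

\item \emph{Stiffness $k$, not truncated.} Here $\Pi=\R\cup\{\xi=-d/2\}$. A pole $\lambda>0$ corresponds to $k=-\lambda(\lambda+d)$ and has left eigenvector $(\lambda+d,1)$. Assumption~\ref{A:escape} holds with $\beta=4$ and $c=1/(4\varsigma^2)$. Then $M=h$ and
\[
\ell_T\sim\Big(\frac{9T^2}{2\pi\varsigma^2}\Big)^{1/3},\qquad\kappa(\omega)=|\omega|.
\]

\item \emph{Damping $d$.} Proposition~\ref{P:rank} applies, and $\Pi=\R\cup\{|z|^2=k\}$. The function $hk^2/|z|^4$ is bounded and harmonic in the unbounded components of $D$, and equals $h$ on their boundaries. So $M=h\,(1-k^2/|z|^4)_+$ and
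\[
\ell_T=\frac{\log T}{\pi\varsigma^2},\qquad\kappa(\omega)=|\omega|\Big(1-\frac{k^2}{\omega^4}\Big)_+.
\]
Frequencies up to the resonance $\sqrt k$ are unavailable even on the logarithmic scale.
\end{itemize}

For an explicit value, take $g=0$ and $\psi(\tau)=\cos\omega_0\tau$, with $\omega_0>0$, $i\omega_0\notin\Pi$ and $2\alpha w(\omega_0)\ge1$. If $\omega_0\in S$, the supremum $\Lambda(S)$ is attained at $f=\psi/(2\alpha w(\omega_0))$. Otherwise $\Lambda(S)=0$. Theorem~\ref{T:main} gives, in all four cases,
\[
V_T=\Big(\frac{\kappa(\omega_0)}{8\alpha w(\omega_0)}+o(1)\Big)\ell_T.
\]
For $g=0$ and constant $\psi$, which corresponds to a time-averaged measurement, $\kappa(0)=0$ gives $V_T=o(\ell_T)$ in the last three cases.

\section{Conclusion}

For single-input affine ensembles with a stable controllable nominal model, and under a transversality condition, the long-horizon design problem reduces to stationary problems on a frequency set that grows toward the end of the experiment. The location of the unstable poles determines this set, and the tail of the prior can make the time scale sublinear. In the first order case, the resulting $1/\log T$ risk also binds feedback designs, so it comes from the Gaussian prior, the averaged penalty and the input bound together. Several inputs, the exact sublinear scale for poles escaping along nonreal directions, and adaptive designs for higher order systems are not covered by these results.

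\begin{thebibliography}{17}

\bibitem[Berman(2009)]{Berman}
Berman, R.J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\CC^n$. \emph{Indiana Univ. Math. J.}, 58, 1921--1946.

\bibitem[Bettiol and Khalil(2019)]{BK}
Bettiol, P. and Khalil, N. (2019). Necessary optimality conditions for average cost minimization problems. \emph{Discrete Contin. Dyn. Syst. B}, 24, 2093--2124.

\bibitem[Buyarov and Rakhmanov(1999)]{BR}
Buyarov, V.S. and Rakhmanov, E.A. (1999). Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.}, 190, 791--802.

\bibitem[Gerencs\'er et~al.(2017)]{GHH}
Gerencs\'er, L., Hjalmarsson, H., and Huang, L. (2017). Adaptive input design for LTI systems. \emph{IEEE Trans. Automat. Control}, 62, 2390--2405.

\bibitem[Helmke and Sch\"onlein(2014)]{HS}
Helmke, U. and Sch\"onlein, M. (2014). Uniform ensemble controllability for one-parameter families of time-invariant linear systems. \emph{Systems Control Lett.}, 71, 69--77.

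\bibitem[Hern\'andez et~al.(2023)]{HLeZ}
Hern\'andez, M., Lecaros, R., and Zamorano, S. (2023). Averaged turnpike property for differential equations with random constant coefficients. \emph{Math. Control Relat. Fields}, 13, 808--832.

\bibitem[Hern\'andez et~al.(2024)]{HLaZ}
Hern\'andez, M., Lazar, M., and Zamorano, S. (2024). Averaged observations and turnpike phenomenon for parameter-dependent systems. arXiv:2404.17455.

\bibitem[H\"ormander(1990)]{Hormander}
H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland.

\bibitem[Kriecherbauer and McLaughlin(1999)]{KM}
Kriecherbauer, T. and McLaughlin, K.T.-R. (1999). Strong asymptotics of polynomials orthogonal with respect to Freud weights. \emph{Int. Math. Res. Not.}, 1999(6), 299--333.

\bibitem[Mehra(1974)]{Mehra}
Mehra, R.K. (1974). Optimal input signals for parameter estimation in dynamic systems: survey and new results. \emph{IEEE Trans. Automat. Control}, 19, 753--768.

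\bibitem[Peregudin and Dinh(2026)]{PD}
Peregudin, A. and Dinh, N.T. (2026). Exact noise limits for bounded scalar stabilization experiments. arXiv:2609.39895.

\bibitem[Ransford(1995)]{Ransford}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Rojas et~al.(2007)]{Rojas}
Rojas, C.R., Welsh, J.S., Goodwin, G.C., and Feuer, A. (2007). Robust optimal experiment design for system identification. \emph{Automatica}, 43, 993--1008.

\bibitem[Sacchelli and Scagliotti(2025)]{SS}
Sacchelli, L. and Scagliotti, A. (2025). A case study in ensemble optimal control for Bayesian input design. arXiv:2511.16251.

\bibitem[Scagliotti(2023)]{Sca}
Scagliotti, A. (2023). Optimal control of ensembles of dynamical systems. \emph{ESAIM Control Optim. Calc. Var.}, 29, 22.

\bibitem[Scagliotti and Surowiec(2026)]{ScaSur}
Scagliotti, A. and Surowiec, T.M. (2026). Risk-averse ensemble control for control-affine systems. arXiv:2605.02791.

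\bibitem[Totik(2000)]{Totik}
Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.}, 81, 283--303.

\end{thebibliography}

\end{document}
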